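# A Scalar Proof of the Online Confusion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Ralaivola's *Confusion-Based Online Learning and a Passive-Aggressive Scheme*. The theorem bounds, in operator norm, the gap between the true and empirical confusion risks of an online learner, and it was obtained from a concentration inequality for matrix martingales. We show that no concentration inequality for matrices, or even for vectors, is needed: it is enough to bound each entry separately and add the squares. The argument yields the theorem with its stated constants, and does so for the larger Frobenius norm.

## 1 Introduction

This paper is concerned with the generalization ability of online multiclass learners whose errors are recorded in a *confusion matrix*. The basic guarantee is Theorem 1 of [10]. With $Q$ classes, $T_p$ examples of class $p$ and losses in $[0,M]$, it states that the true and empirical online confusion risks are within
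$$M\sqrt{2Q\sum_p\frac1{T_p}\log\frac Q\delta}$$
of each other in operator norm, with probability at least $1-\delta$.

The proof in [10] builds a matrix martingale, dilates it into a self-adjoint one, and calls on the matrix Azuma inequality of [12]. That inequality rests in turn on trace inequalities for the matrix exponential (Lieb, Golden–Thompson). The related stability and PAC-Bayesian bounds of [7, 8] also rely on [12]. One could substitute the inequality of [9] for Hilbert-space martingales, which is rederived and refined in [5], but one would still have to prove a multidimensional concentration inequality.

**Contributions.** Our main contribution is a proof that handles only real random variables. It consists of the scalar Hoeffding–Azuma inequality, whose few lines of proof are included, a union bound, and Cauchy–Schwarz. It gives the announced factor $\log(Q/\delta)$, whereas the computation in [10] ends with $\log(2Q/\delta)$. As a side observation, we show that the consequence drawn in Theorem 2 of [10] for the averaged hypothesis is false as stated, and we give a version that holds.

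All our tools are classical. Applying Hoeffding–Azuma to the losses of an online learner is the method of [2]. A union bound over rows appears in [7], where each row is still treated by matrix concentration. The operator norm of the empirical confusion matrix is bounded by its Frobenius norm in [6], for the purpose of optimization. Entrywise estimates of confusion matrices are common in batch learning (see, e.g., [11]). What we add is the observation that these tools already give the theorem of [10] in full.

**Outline of the paper.** Section 2 fixes the setting and explains why entries suffice. Section 3 proves the theorem and discusses averaging. The appendix proves the scalar inequality.

## 2 Problem and Motivation

### 2.1 Notation

Inputs lie in $\mathcal X$, labels lie in $\mathcal Y=\{1,\dots,Q\}$, and $D_{X|p}$ is the law of an input of class $p$, with expectation $\mathsf E_{X|p}$. We fix a label sequence $\boldsymbol y\in\mathcal Y^T$ and draw $\boldsymbol X=(X_1,\dots,X_T)$ from $D_{\boldsymbol X|\boldsymbol y}=\otimes_t D_{X|y_t}$. Label $p$ occurs $T_p\ge1$ times in $\boldsymbol y$.

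An online algorithm $\mathcal A$ produces hypotheses $\mathbf h=(h_0,\dots,h_{T-1})$ in a space $\mathcal H$, where $h_t$ depends on the first $t$ examples only. We write $\mathcal F_t$ for the $\sigma$-field generated by $X_1,\dots,X_t$ and, if $\mathcal A$ is randomized, by its independent random seed. Thus $h_{t-1}$ is $\mathcal F_{t-1}$-measurable, and $X_t$ is independent of $\mathcal F_{t-1}$.

The family $\boldsymbol\ell$ consists of measurable losses $\ell_{q|p}:\mathcal H\times\mathcal X\to\mathbb R_+$, which charge a hypothesis for leaning towards class $q$ on an input of class $p$. The *confusion risk* $\mathcal C_{\boldsymbol\ell}(h)$ of a single hypothesis is the $Q\times Q$ matrix with zero diagonal and off-diagonal entries $\mathsf E_{X|p}\ell_{q|p}(h,X)$.

### 2.2 From the Operator Norm to the Entries

Let $\|A\|\doteq\max_{\|\boldsymbol v\|_2=1}\|A\boldsymbol v\|_2$. Applying Cauchy–Schwarz to each coordinate of $A\boldsymbol v$ gives
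$$\|A\|^2\le\sum_{p,q}a_{pq}^2.\tag{1}$$

In general, (1) can be wasteful. Here, however, the square of the target bound is
$$\sum_{p=1}^Q\sum_{q=1}^Q\frac{2M^2}{T_p}\log\frac Q\delta,$$
which has one term per entry. It therefore suffices to show that each squared entry of the gap stays below its own term.

## 3 Bounds on the Confusion Risk via Scalar Martingales

### 3.1 Online Confusion Risks, Entry by Entry

**Definition 1** (Online Confusion Risks). The true and empirical online confusion risks $\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)=(c_{pq})$ and $\widehat{\mathcal C}_{\boldsymbol\ell,\boldsymbol y}(\mathbf h,\boldsymbol X)=(\widehat c_{pq})$ have zero diagonal and, for $p\ne q$,
$$c_{pq}\doteq\frac1{T_p}\sum_{t:\,y_t=p}\mathsf E_{X|p}\,\ell_{q|p}(h_{t-1},X),\qquad \widehat c_{pq}\doteq\frac1{T_p}\sum_{t:\,y_t=p}\ell_{q|p}(h_{t-1},X_t).\tag{2}$$

*Remark* 1. These are the matrices of Definitions 3 and 4 in [10], since round $t$ contributes there only to row $y_t$, with weight $1/T_{y_t}$.

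We need one textbook inequality, which is proved in the appendix.

**Lemma 1** (Hoeffding–Azuma [1, 4]). *Let $I\subseteq\{1,\dots,T\}$ be a fixed set of size $n\ge1$. For $t\in I$, let $V_t\in[0,1]$ be $\mathcal F_t$-measurable, and put $S\doteq\sum_{t\in I}\big(V_t-\mathsf E[V_t\mid\mathcal F_{t-1}]\big)$. Then, for all $\lambda\in\mathbb R$ and $\varepsilon>0$,*
$$\mathsf E\,e^{\lambda S}\le e^{n\lambda^2/8}\qquad\text{and}\qquad\mathbb P\{|S|\ge n\varepsilon\}\le2e^{-2n\varepsilon^2}.$$

### 3.2 Main Result

**Theorem 1** ([10, Theorem 1]). *Let all losses take values in $[0,M]$, where $M>0$, and let $\delta\in(0,1]$. For every fixed $\boldsymbol y$ and every online algorithm, with probability at least $1-\delta$ over $\boldsymbol X\sim D_{\boldsymbol X|\boldsymbol y}$,*
$$\left\|\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)-\widehat{\mathcal C}_{\boldsymbol\ell,\boldsymbol y}(\mathbf h,\boldsymbol X)\right\|\le M\sqrt{2Q\sum_p\frac1{T_p}\log\frac Q\delta},\tag{3}$$
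*and consequently*
$$\left\|\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)\right\|\le\left\|\widehat{\mathcal C}_{\boldsymbol\ell,\boldsymbol y}(\mathbf h,\boldsymbol X)\right\|+M\sqrt{2Q\sum_p\frac1{T_p}\log\frac Q\delta}.\tag{4}$$

*Proof.* Both matrices vanish if $Q=1$, so let $Q\ge2$. Put $\Delta_{pq}\doteq\widehat c_{pq}-c_{pq}$ and $\varepsilon_p\doteq\sqrt{(2/T_p)\log(Q/\delta)}$.

Fix $p\ne q$, and apply Lemma 1 with $I=\{t:y_t=p\}$ and $V_t=\ell_{q|p}(h_{t-1},X_t)/M$. For $t\in I$, conditioning on $\mathcal F_{t-1}$ fixes $h_{t-1}$ and leaves $X_t$ with law $D_{X|p}$. By (2), this means that $\Delta_{pq}=MS/T_p$. Hence
$$\mathbb P\{|\Delta_{pq}|\ge M\varepsilon_p\}\le2e^{-2T_p\varepsilon_p^2}=2\left(\frac\delta Q\right)^4\le\frac\delta{Q^2}.$$

There are fewer than $Q^2$ such pairs. So, with probability at least $1-\delta$, all entries satisfy $|\Delta_{pq}|\le M\varepsilon_p$, and then (1) gives
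$$\|\Delta\|^2\le\sum_{p,q}\Delta_{pq}^2\le QM^2\sum_p\varepsilon_p^2=2QM^2\sum_p\frac1{T_p}\log\frac Q\delta.$$
This is (3), and (4) follows by the triangle inequality. $\square$

*Remark* 2. If a class is absent from $\boldsymbol y$, set its row to zero in both matrices and omit it from $\sum_p$. The proof is unchanged. Averaging over $\boldsymbol y$ then gives the theorem for an i.i.d. sample with random labels.

*Remark* 3. Although Theorem 1 does not require it, replacing the union bound by convexity removes $Q$ from the logarithm. Let $Q\ge2$ and let $g$ be an independent standard normal variable. Mixing the first inequality of Lemma 1 over $\lambda=g\sqrt{2/n}$, a standard device (see, e.g., [3]), gives
$$\mathsf E\,e^{S^2/n}=\mathsf E\,e^{g\sqrt{2/n}\,S}\le\mathsf E\,e^{g^2/4}=\sqrt2 .$$
In other words, $W_{pq}\doteq T_p\Delta_{pq}^2/M^2$ satisfies $\mathsf E\,e^{W_{pq}}\le\sqrt2$. The same then holds for the convex combination of the $W_{pq}$, $p\neq q$, with weights proportional to $1/T_p$. By Markov's inequality, with probability at least $1-\delta$,
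$$\|\Delta\|^2\le\sum_{p,q}\Delta_{pq}^2\le M^2(Q-1)\sum_p\frac1{T_p}\log\frac{\sqrt2}\delta .$$

### 3.3 Averaged Hypotheses

For convex losses, Theorem 2 of [10] asserts that, for fixed $\boldsymbol y$, the left side of (4) may be replaced by $\|\mathcal C_{\boldsymbol\ell}(\underline h)\|$, where $\underline h=\frac1T\sum_th_{t-1}$. The obstacle is that row $p$ in (2) averages only over the rounds with label $p$, while $\underline h$ averages over all rounds. The assertion fails even for the hinge losses of [10].

*Example* 1. Take $Q=2$ and $\mathcal X=[-1,1]$, with $X=1$ almost surely in both classes. Hypotheses are numbers $w\in[-1,1]$, standing for the pair of weights $(w,-w)$. The hinge losses are $\ell_{2|1}=1-wx$ and $\ell_{1|2}=1+wx$, so $M=2$. Every hypothesis, and in particular $\underline h$, has
$$\|\mathcal C_{\boldsymbol\ell}(w)\|=1+|w|\ge1.$$

Let $\boldsymbol y$ consist of $n$ ones followed by $n$ twos. Let $\mathcal A$ start at $w=1$ and switch to $w=-1$ once it has seen label 2. Its only nonzero loss is a loss of 2 in round $n+1$, so the right side of (4) equals
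$$\frac2n+2\sqrt{\frac8n\log\frac2\delta}.$$
This tends to zero as $n$ grows. For large $n$, the asserted bound on $\underline h$ is therefore violated with probability one.

Convexity does give a classwise statement. Suppose that $\mathcal H$ is convex and that the losses are convex in $h$. Put $\underline h_p\doteq\frac1{T_p}\sum_{t:\,y_t=p}h_{t-1}$, and let $B$ be the matrix whose $p$th row is that of $\mathcal C_{\boldsymbol\ell}(\underline h_p)$. Jensen's inequality gives $0\le b_{pq}\le c_{pq}$, so $|B\boldsymbol v|\le\mathcal C_{\boldsymbol\ell,\boldsymbol y}(\mathbf h)|\boldsymbol v|$ coordinatewise for every $\boldsymbol v$. Hence (4) holds with $\|B\|$ on the left.

## 4 Conclusion

We have proved the online confusion bound of [10], with its stated constants, from a scalar tail estimate and a sum of squares. The factor $Q\sum_p1/T_p$ in the bound already pays for every entry separately, which is why matrix concentration can be dispensed with. Example 1 concerns a fixed label sequence. We have not addressed whether the uniform average $\underline h$ satisfies the bound, with the same constants, when the labels are i.i.d.

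## Appendix

*Proof of Lemma 1.* We follow [4]. For $m\in[0,1]$, the function $\psi(\lambda)\doteq\log(1-m+me^\lambda)-\lambda m$ satisfies $\psi(0)=\psi'(0)=0$ and
$$\psi''(\lambda)=r(1-r)\le\frac14,\qquad\text{where } r=\frac{me^\lambda}{1-m+me^\lambda}.$$
Thus $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$.

By convexity, $e^{\lambda v}\le1-v+ve^\lambda$ for $v\in[0,1]$. With $m_t\doteq\mathsf E[V_t\mid\mathcal F_{t-1}]$, we get
$$\mathsf E\big[e^{\lambda(V_t-m_t)}\,\big|\,\mathcal F_{t-1}\big]\le e^{-\lambda m_t}(1-m_t+m_te^\lambda)\le e^{\lambda^2/8}.$$
Using this for each $t\in I$, from the last to the first, gives $\mathsf E\,e^{\lambda S}\le e^{n\lambda^2/8}$. Markov's inequality with $\lambda=\pm4\varepsilon$ then bounds each of $\mathbb P\{S\ge n\varepsilon\}$ and $\mathbb P\{S\le-n\varepsilon\}$ by $e^{-4n\varepsilon^2+2n\varepsilon^2}=e^{-2n\varepsilon^2}$. $\square$
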